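# Statistical Precision Implies Computational Precision: Optimal Complexity and Applications to Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for regularized estimators usually rest on two kinds of assumptions: one makes the exact minimizer accurate, and the other makes it computable. We show that the second kind is not needed when accuracy is measured in the dual norm of the regularizer, such as the sup-norm for the lasso. An oracle inequality that tolerates small changes of the effective noise suffices to reach statistical precision with $O(\sqrt\kappa\,\log(\kappa s)\log\rho)$ gradient evaluations. Here, $\kappa$ is smoothness times noise sensitivity, $s$ is the sparsity, and $\rho$ is the range of the tuning parameter. For large $s$, we prove a matching lower bound for all randomized first-order methods, so the product of the two logarithms is intrinsic. Stopping rules based on the objective value, in contrast, can require order $\sqrt s$ evaluations even for the lasso.

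## I. Introduction

Feature selection in high dimensions calls for estimators that are accurate in every coordinate or in every group of coordinates. The lasso [2] and the group lasso [3] have this property under suitable conditions on the design. In practice, however, one only sees the iterate at which an optimization routine was stopped.

Taheri, Lim, and Lederer [1] address this issue with a framework built on two bounds. A statistical bound $f(r)$ controls the distance between the target and the exact minimizer at tuning parameter $r$. A computational bound $g(r)$ controls the distance between that minimizer and its numerical surrogate. They recommend optimizing until $g=f$. The two bounds come from separate assumptions, and the computational one loses a factor equal to the sparsity. The authors leave open whether this factor is intrinsic, how the bounds relate to run times, and how the grid of tuning parameters should be chosen.

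In this paper, we ask what the statistical bound implies about computation when nothing is assumed about curvature. We find that a stable form of it determines the optimal number of gradient evaluations. Along the way, we obtain answers to the three questions above.

### A. Related Work and Contributions

Oracle inequalities in the dual norm follow from cone invertibility, also called the $\ell_\infty$-restricted eigenvalue condition or dual-norm curvature [4], [5], [6, Chapter 9]. The AV tests of [4] turn them into a calibration scheme.

Fast convergence to statistical precision is known under restricted strong convexity and restricted smoothness, both for proximal gradient descent [7] and for homotopy methods [8]–[10]. Geometric grids and stopping rules based on subgradients already appear in [8]. For the sup-norm, iterative hard thresholding runs in nearly linear time under a sup-norm version of the restricted isometry property [11]. Condition measures that govern both recovery and optimization are studied in [12], [13].

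Our contributions are as follows.

1. We convert objective values into dual-norm bounds without a curvature assumption and without a sparsity factor (Theorem 1).
2. We determine the first-order complexity of statistical precision under the stable oracle inequality alone (Theorems 2 and 3). This is the main result. To our knowledge, neither a polylogarithmic upper bound nor a lower bound of this product form was known.
3. For the lasso, we obtain nearly linear run time without any isometry or restricted smoothness (Corollary 5). We also show that waiting for a small objective value can be exponentially slower than necessary (Theorem 6).
4. We show that cone invertibility implies the ordinary restricted eigenvalue condition on every smaller cone, with no loss in the sparsity (Theorem 7). The comparisons we know of go in the opposite direction [5], [14].

Several of our tools are classical. Theorem 1 is an application of Ekeland's variational principle [15]. Adding a ridge term is the idea of the proximal point method [16], and it is a standard way to obtain small gradients or acceleration [17], [18]. Our assumption is a relative of tilt stability, which in the Euclidean norm is tied to quadratic growth [19]. The lower bounds use chains of variables and resisting oracles [20], [21], as well as flat regions that hide random directions [22]. The new element is a chain that is stable in the sup-norm, together with a convex switch that makes each query choose one scale.

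### B. Notation

For $\nu\in\mathbb R^p$ and an index set $\mathcal S$, the vector $\nu_{\mathcal S}$ agrees with $\nu$ on $\mathcal S$ and vanishes elsewhere. We write $t_+:=\max\{t,0\}$. A function is $M$-smooth if its gradient is $M$-Lipschitz in the Euclidean norm. The letter $C$ denotes universal constants that may change from line to line. As in [1], bars mark exact minimizers and tildes mark computed vectors.

## II. Methodology

This section introduces the assumption, the algorithm, and the matching bounds. All proofs are in the Appendix.

### A. Motivation

Consider the lasso in the model $y=X\beta^*+u$, where $\beta^*$ has support $\mathcal S$ and the columns of $X\in\mathbb R^{n\times p}$ have length $\sqrt n$. For good designs, the statistical bound in the sup-norm is $f(r)\asymp r/n$. The computational bound of [1, Lemma 4] is at least $r/(zn)$, where $z$ must satisfy
$$\tfrac12\|X\nu\|_2^2\ge zn\|\nu\|_1^2$$
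on a set that contains all vectors supported on $\mathcal S$. Averaging over sign vectors on $\mathcal S$ gives $z\le1/(2|\mathcal S|)$. Hence that computational bound exceeds the statistical one by a factor of order $|\mathcal S|$, however long one optimizes.

This leads to three objectives:

1. Certifying statistical precision from the statistical assumption alone.
2. Reaching this precision quickly, without knowing the noise level or the sparsity.
3. Showing that no method is faster.

### B. Statistical Framework

We work in the setting of [1, Section III]. The objective is
$$\ell(\beta,r):=L(\beta)+r\|\beta\|^\dagger ,$$
where $L:\mathbb R^p\to[0,\infty)$ is convex and differentiable, and $\bar\beta^r$ denotes any minimizer. Accuracy is measured in the norm $\|\cdot\|$ dual to $\|\cdot\|^\dagger$, scaled so that $\|\cdot\|\le\|\cdot\|_2\le\|\cdot\|^\dagger$. The target $\beta^*$ is supported in a non-empty set $\mathcal S$, and the regularizer is decomposable: $\|\nu\|^\dagger=\|\nu_{\mathcal S}\|^\dagger+\|\nu_{\mathcal S^c}\|^\dagger$. We set
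$$s:=\sup_{\nu\ne0}\frac{\|\nu_{\mathcal S}\|^\dagger}{\|\nu\|},\qquad \bar p:=\sup_{\nu\ne0}\frac{\|\nu\|^\dagger}{\|\nu\|},\qquad \mathcal C(\gamma):=\{\nu:\|\nu_{\mathcal S^c}\|^\dagger\le\gamma\|\nu_{\mathcal S}\|^\dagger\}.$$
For the lasso, and for the group lasso with the usual weights, $s=|\mathcal S|$ and $\bar p=p$.

We call $\beta$ **$r$-admissible** if it minimizes $\ell(\cdot,r)-\langle w,\cdot\rangle$ for some $w$ with $\|w\|\le r/4$. Equivalently, $\ell(\cdot,r)$ has a subgradient of norm at most $r/4$ at $\beta$. The linear term simply shifts the effective noise $\nabla L(\beta^*)$.

**Assumption 1 (Stable oracle inequality).** There are $a,r^*>0$ such that $\|\nabla L(\beta^*)\|\le r^*/4$ and
$$\|\beta-\beta^*\|\le f(r):=ar\qquad\text{for all }r\ge r^*\text{ and all }r\text{-admissible }\beta .$$

The usual proof of the oracle inequality gives this stable version. In particular, the statistical condition of [1, Lemma 3] yields Assumption 1 with the same $f$ and a doubled $r^*$ (Section III).

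Some stability is necessary. Take two columns $x$ and $(1-\varepsilon)x$, and let $\beta^*=(B,0)$ with $B$ large. The exact lasso ignores the second column and is accurate. But moving the entire fit to the second column raises the objective by only about $\varepsilon rB$.

### C. Proposed Method and Theoretical Results

The first objective has a short solution.

**Theorem 1 (The computational bound follows from the statistical one).** Under Assumption 1, let $r\ge r^*$ and $\ell(\tilde\beta,r)\le\ell(\bar\beta^r,r)+b$. Then
$$\|\tilde\beta-\beta^*\|\le f(r)+\frac{4b}r\qquad\text{and}\qquad\|\tilde\beta-\bar\beta^r\|\le2f(r)+\frac{4b}r .$$

A duality gap of $rf(r)/4$ therefore certifies statistical precision, whatever the sparsity. The algorithms in [1] evaluate the gap at $2r$, and the theorem applies there as well. So the factor $|\mathcal S|$ discussed in [1, Appendix B] can be avoided.

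Such a gap can be expensive to reach, however (Theorem 6). Our algorithm therefore minimizes different objectives. It adds a ridge term centered at the warm start. Within the statistical error, the gradient of this term is small in the dual norm, so the oracle inequality treats it as additional noise. At the same time, the term makes the problem strongly convex on all of $\mathbb R^p$.

> **Algorithm 1**
>
> **Inputs:** $a$, a starting value $r_0\ge\|\nabla L(0)\|$, and a smallest tuning parameter $r_{\min}>0$.
>
> Set $\tilde\beta_0:=0$ and $\mu:=1/(24a)$, and accept $\tilde\beta_0$. For $k=1,2,\dots$, while $r_k:=2^{-k}r_0\ge r_{\min}$:
>
> 1. Starting from $\tilde\beta_{k-1}$, find a point $\tilde\beta_k$ at which
> $$F_k(\beta):=\ell(\beta,r_k)+\frac\mu2\|\beta-\tilde\beta_{k-1}\|_2^2$$
> has a subgradient $e_k$ with $\|e_k\|\le r_k/8$.
> 2. Accept $\tilde\beta_k$ if $\|\tilde\beta_k-\tilde\beta_i\|\le f(r_k)+f(r_i)$ for all $i<k$. Otherwise, stop.
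>
> **Output:** the last accepted vector.

The second step is the AV test of [4]. The algorithm uses neither $r^*$ nor $s$.

**Theorem 2 (Guarantee for Algorithm 1).** Under Assumption 1, let $r_{\min}\le r^*\le r_0$ and $k^*:=\lfloor\log_2(r_0/r^*)\rfloor$.

1. For $k\le k^*$, the vector $\tilde\beta_k$ is accepted and satisfies $\|\tilde\beta_k-\beta^*\|\le f(r_k)$.
2. Every accepted vector with $k\ge k^*$, and in particular the output, satisfies $\|\tilde\beta_k-\beta^*\|\le5f(r^*)$.
3. Let $L$ be $M$-smooth, and set $\kappa:=1+aM$. With accelerated proximal gradient descent, each round $k\le k^*$ takes at most $C\sqrt\kappa\log(2\kappa s)$ gradient evaluations and proximal steps. For later rounds, the same holds with $\bar p$ in place of $s$.

The computed vectors thus obey the same oracle inequality as the exact minimizers. With $\rho:=r_0/r^*$, the algorithm can be interrupted at any time after
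$$C\sqrt\kappa\,\log(2\kappa s)\,\log\rho\tag{1}$$
gradient evaluations, and it then returns an error of at most $5f(r^*)$.

The product in (1) may look like an artifact: for a $(1/a)$-strongly convex loss, one long accelerated run gives the sum of the two logarithms. The next theorem shows that the product is necessary.

Let $\mathcal P(\kappa,s,\rho)$ be the class of $\ell_1$-regularized problems on $\mathbb R^s$ that satisfy Assumption 1 and have an $M$-smooth loss, with
$$1+aM\le\kappa,\qquad\|\nabla L(0)\|_\infty\le r_0,\qquad r^*\le r_0\le\rho r^* .$$
A *first-order method* knows $a,M,r_0,r^*$. It queries $L$ and $\nabla L$ at arbitrary, adaptively chosen points and then returns a vector $\tilde\beta$. All other computations are free.

**Theorem 3 (Lower bound).** There is a universal constant $C$ such that the following holds for all $\kappa,\rho\ge C$ and $s\ge(\kappa\rho)^C$. For every randomized first-order method that makes at most
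$$C^{-1}\sqrt\kappa\,\log s\,\log\rho$$
queries, there is a problem in $\mathcal P(\kappa,s,\rho)$ on which, with probability at least $1/2$,
$$\|\tilde\beta-\beta^*\|_\infty\ge C^{-1}\sqrt\rho\,f(r^*).$$

In this regime, and for $\rho$ above a constant, the complexity of reaching the error $5f(r^*)$ is therefore
$$\Theta\bigl(\sqrt\kappa\,\log s\,\log\rho\bigr).$$
Since the class grows with $\rho$, the bounds also match whenever $s\ge\kappa^{2C}$ is large and $\log\rho=O(\log s)$.

Thus, the sparsity plays no role in the certificate, but it does enter the run time, logarithmically and at every scale. Moreover, no other grid, choice of tolerances, or first-order solver improves the worst-case cost by more than a constant factor, even if $r^*$ is known.

## III. Examples

We now specialize to the two models of [1]. Both are covered by the following version of a standard argument [5], [6].

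**Lemma 4 (Sufficient condition).** Suppose that, for some $\varphi>0$,
$$\|\nabla L(\beta^*+\nu)-\nabla L(\beta^*)\|\ge\varphi\|\nu\|$$
for all $\nu\in\mathcal C(3)$ with $\|\nu\|^\dagger\le4\|\beta^*\|^\dagger$. Then Assumption 1 holds with $a=3/(2\varphi)$ and any positive $r^*\ge4\|\nabla L(\beta^*)\|$.

### A. Linear Regression

Let $L(\beta):=\|y-X\beta\|_2^2/2$ with $y=X\beta^*+u$. The statistical condition of [1, Lemma 3] reads
$$\|X^\top X\nu\|\ge nc\|\nu\|\qquad\text{for all }\nu\in\mathcal C(3).\tag{2}$$
By Lemma 4, it implies Assumption 1 with $f(r)=3r/(2nc)$ and any positive $r^*\ge4\|X^\top u\|$.

*1) Run time.* The global smoothness constant can be large when features are correlated. Coordinate descent removes it from the bound.

**Corollary 5 (Nearly linear time).** Consider the lasso with columns of length at most $\sqrt n$, under the conditions of Theorem 2. With accelerated randomized coordinate descent, the expected number of arithmetic operations in each round of Algorithm 1 is at most
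$$Cnp\sqrt{1+an}\,\log\bigl(2p(1+an)\bigr).$$

Under (2) with $X^\top u\neq0$, an error of at most $30\|X^\top u\|_\infty/(nc)$ is thus reached in expected time $O(np\,c^{-1/2}\log(2p/c)\log\rho)$. For example, the Gram matrix $X^\top X/n=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^\top$ satisfies (2) with $c=(1-\varrho)/2$. For fixed $\varrho\in(0,1)$, the restricted condition numbers that govern [8], [9] are then at least of order $s$.

*2) Objective values.* The next result shows why Algorithm 1 does not wait for a small duality gap.

**Theorem 6 (Small objective values are expensive).** Let $T\ge1$ and $s\ge2T^2$ be integers, and let $r>0$. For every deterministic first-order method with fewer than $T$ queries, there is a lasso problem with $|\mathcal S|=s$ and $p=3s$ such that:

1. the loss is $11n$-smooth, $\|X^\top y\|_\infty\le201r$, and $4\|X^\top u\|_\infty\le r$;
2. Assumption 1 holds with $a=11/n$ and every $r^*\ge4\|X^\top u\|_\infty$, in particular with $r^*=r$;
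3. the output satisfies
$$\ell(\tilde\beta,r)-\ell(\bar\beta^r,r)\ge\frac{s}{512\,T^2}\cdot\frac{r^2}n .$$

In these problems, changing one coordinate of $\bar\beta^r$ by $t$ raises the objective by at most $11nt^2/2+2r|t|$. Any tolerance on the objective that forces an error of order $r/n$ must therefore be $O(r^2/n)$. A deterministic method needs order $\sqrt s$ queries to meet such a tolerance. Algorithm 1 reaches an error of order $r/n$ with $O(\log s)$ queries.

*3) Curvature.* The designs in Theorem 6 have null vectors with at most four non-zero entries, so Assumption 1 implies no sparse eigenvalue condition. The stronger condition (2), on the other hand, already contains restricted strong convexity.

**Theorem 7 (Cone invertibility implies restricted eigenvalues).** If (2) holds, then for every $\gamma\in[1,3)$,
$$\|X\nu\|_2^2\ge\frac{3-\gamma}{3+3\gamma}\,nc\,\|\nu\|_2^2\qquad\text{for all }\nu\in\mathcal C(\gamma).$$

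The result holds for every regularizer in our framework and requires no normalization of the columns.

### B. Logistic Regression

The averaged logistic loss is $M$-smooth with $M=\|X\|_{\mathrm{op}}^2/(4n)$. It grows only linearly, so no quadratic lower bound can hold on an entire cone. Lemma 4, however, concerns only a bounded set around $\beta^*$. Under its condition, Theorems 1 and 2 apply with $f(r)=3r/(2\varphi)$ and any positive $r^*\ge4\|X^\top u\|/n$, where $u$ is the vector of residuals.

## IV. Discussion

For accuracy in the dual norm, a stable oracle inequality provides a stopping certificate and determines the optimal first-order complexity. The principle of [1] that one should compute only up to statistical precision is thus valid without a separate curvature assumption. To realize its full benefit, one should monitor subgradients rather than objective values.

The results have limits. As in [1], the function $f$, or a linear upper bound on it, must be known. Sup-norm guarantees that hold uniformly over signals and noise are demanding: for Gaussian designs, they require $n\gtrsim s^2$ [11]. Our analysis concerns the worst case, and we report no experiments. Finally, the loss in Theorem 3 is not quadratic. Whether the product of logarithms is necessary for least squares remains open.

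## Appendix: Proofs

### A. Auxiliary Results

We use throughout that every subgradient $z$ of $\|\cdot\|^\dagger$ satisfies $\|z\|\le1$. We also use the Huber function of the norm,
$$H(\nu):=\max_{\|w\|\le1}\bigl\{\langle w,\nu\rangle-\tfrac12\|w\|_2^2\bigr\}.$$
It is convex and differentiable, and its gradient is the maximizing $w$. Hence
$$\|\nabla H\|\le1,\qquad0\le H(\nu)\le\min\bigl\{\tfrac12\|\nu\|_2^2,\|\nu\|^\dagger\bigr\},\qquad H(\nu)=\tfrac12\|\nu\|_2^2\ \text{ if }\|\nu\|\le1.\tag{3}$$

**Lemma 8 (Cone constraint).** Let $r\ge4\|\nabla L(\beta^*)\|$ be positive, let $\beta$ be $r$-admissible, and set $\nu:=\beta-\beta^*$. Then $\nu\in\mathcal C(3)$ and $\|\nu\|^\dagger\le4\min\{s\|\nu\|,\|\beta^*\|^\dagger\}$.

*Proof.* Compare the perturbed objective at $\beta$ and $\beta^*$. Convexity of $L$ and $\|\nabla L(\beta^*)-w\|\le r/2$ give
$$\|\beta\|^\dagger\le\|\beta^*\|^\dagger+\tfrac12\|\nu\|^\dagger .$$
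The left side is at least $\|\beta^*\|^\dagger-\|\nu_{\mathcal S}\|^\dagger+\|\nu_{\mathcal S^c}\|^\dagger$. This yields $\nu\in\mathcal C(3)$, and so $\|\nu\|^\dagger\le4\|\nu_{\mathcal S}\|^\dagger\le4s\|\nu\|$. The left side is also at least $\|\nu\|^\dagger-\|\beta^*\|^\dagger$, which yields the remaining bound. ∎

**Proof of Lemma 4.** An $r$-admissible vector satisfies $\nabla L(\beta)=w-rz$, so $\|\nabla L(\beta)-\nabla L(\beta^*)\|\le3r/2$ for $r\ge r^*$. By Lemma 8, the hypothesis applies to $\beta-\beta^*$. ∎

**Lemma 9 (The ridge term acts like noise).** Under Assumption 1, let $r\ge r^*$, $\|\beta'-\beta^*\|\le2f(r)$, $\|e\|\le r/8$, and $\mu=1/(24a)$. Then the minimizer of
$$\ell(\beta,r)-\langle e,\beta\rangle+\frac\mu2\|\beta-\beta'\|_2^2\tag{4}$$
is $r$-admissible.

*Proof.* Put $\vartheta:=3ar$, and replace the last term of (4) by $R(\beta):=\mu\vartheta^2H((\beta-\beta')/\vartheta)$. The modified objective is at least $7r\|\beta\|^\dagger/8$, so it has a minimizer $\beta''$. Since $\|\nabla R\|\le\mu\vartheta=r/8$, this minimizer is $r$-admissible with $w=e-\nabla R(\beta'')$. Assumption 1 then gives $\|\beta''-\beta'\|\le\vartheta$.

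By (3), the modified objective is nowhere larger than (4) and equals it at $\beta''$. Hence $\beta''$ is the unique minimizer of (4). ∎

### B. Upper Bounds

**Proof of Theorem 1.** Let $\beta'$ minimize $\ell(\beta,r)+\frac r4\|\beta-\tilde\beta\|^\dagger$. By its optimality condition, $\beta'$ is $r$-admissible, so $\|\beta'-\beta^*\|\le f(r)$. Comparison with $\beta=\tilde\beta$ gives
$$\tfrac r4\|\beta'-\tilde\beta\|^\dagger\le\ell(\tilde\beta,r)-\ell(\beta',r)\le b .$$
Both claims follow from the triangle inequality, $\|\cdot\|\le\|\cdot\|^\dagger$, and the admissibility of $\bar\beta^r$. ∎

**Proof of Theorem 2.**

*Claim 1.* The vector $\tilde\beta_0=0$ minimizes $\ell(\cdot,r_0)$, so its error is at most $f(r_0)$. Let $1\le k\le k^*$, and suppose that $\|\tilde\beta_{k-1}-\beta^*\|\le f(r_{k-1})=2f(r_k)$. The vector $\tilde\beta_k$ minimizes (4) with $r=r_k$, $e=e_k$, and $\beta'=\tilde\beta_{k-1}$. By Lemma 9, its error is at most $f(r_k)$. It passes the tests by the triangle inequality.

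*Claim 2.* For $k=k^*$, use Claim 1 and $r_{k^*}<2r^*$. For an accepted $k>k^*$, the test against $\tilde\beta_{k^*}$ bounds the error by $f(r_k)+2f(r_{k^*})\le5f(r^*)$.

*Claim 3.* Every accepted $\tilde\beta_k$ with $k\ge1$ is $r_k$-admissible, because
$$\|e_k-\mu(\tilde\beta_k-\tilde\beta_{k-1})\|\le r_k/8+3\mu ar_k=r_k/4 .$$
Fix a round $k$, write $r:=r_k$, and let $\beta^\circ$ minimize $F_k$. Since $\tilde\beta_{k-1}$ is $2r$-admissible, $\nabla L(\tilde\beta_{k-1})+2rz=w$ with $\|w\|\le r/2$. Thus $v:=w-rz$ is a subgradient of $F_k$ at $\tilde\beta_{k-1}$, and $\|v\|\le3r/2$. Strong convexity gives
$$D:=F_k(\tilde\beta_{k-1})-F_k(\beta^\circ)+\frac\mu2\|\tilde\beta_{k-1}-\beta^\circ\|_2^2\le\langle v,\tilde\beta_{k-1}-\beta^\circ\rangle .$$

If $k\le k^*$, then $\beta^\circ$ is $r$-admissible by Lemma 9. Lemma 8 gives $\|\tilde\beta_{k-1}-\beta^\circ\|^\dagger\le12sar$, and so $D\le18sar^2$. For arbitrary $k$, strong convexity gives $\|\tilde\beta_{k-1}-\beta^\circ\|_2\le\|v\|_2/\mu$, and so $D\le\|v\|_2^2/\mu\le54\bar par^2$.

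The smooth part $Q$ of $F_k$ is $\mu$-strongly convex and $\bar M$-smooth, where $\bar M:=M+\mu$. For such problems, the $t$-th iterate $\beta$ of accelerated proximal gradient descent satisfies [23, Theorem 10.42]
$$F_k(\beta)-F_k(\beta^\circ)\le\Bigl(1-\sqrt{\mu/\bar M}\Bigr)^tD .$$
From $\beta$, take one proximal gradient step of size $1/\bar M$ to a point $\beta^+$. Then
$$e:=\nabla Q(\beta^+)-\nabla Q(\beta)+\bar M(\beta-\beta^+)$$
is a computable subgradient of $F_k$ at $\beta^+$. The step lowers $F_k$ by at least $\bar M\|\beta-\beta^+\|_2^2/2$, so
$$\|e\|^2\le\|e\|_2^2\le8\bar M\bigl(F_k(\beta)-F_k(\beta^\circ)\bigr).\tag{5}$$
We test $\|e\|\le r/8$ after each iteration. The test succeeds once $F_k(\beta)-F_k(\beta^\circ)\le r^2/(512\bar M)$. The claim follows from $\bar M/\mu\le24\kappa$ and $a\bar M\le\kappa$. ∎

**Proof of Corollary 5.** Each partial derivative of $Q$ is $(n+\mu)$-Lipschitz in its own coordinate. By [24, Theorem 1], the accelerated proximal coordinate gradient method satisfies, after $t$ steps,
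$$\mathbb E F_k(\beta)-F_k(\beta^\circ)\le\Bigl(1-\frac1p\sqrt{\frac\mu{n+\mu}}\Bigr)^tD .$$
In the efficient implementation of [24], a step costs $O(n)$ operations. After every $p$ steps, we run the test based on (5) with $M=np$, at a cost of $O(np)$. By Markov's inequality and $D\le54par^2$, the $i$-th test fails with probability at most
$$Cp^2(1+an)\exp\bigl(-i/\sqrt{1+24an}\bigr).$$
Summing the minimum of this bound and one over $i$ proves the result. ∎

### C. Lower Bound

**Proof of Theorem 3.** The target has $K\asymp\log\rho$ groups of coordinates with magnitudes $4^{-1},\dots,4^{-K}$. The signs in each group are hidden along a chain whose traversal takes order $\sqrt\kappa\log s$ queries. The remaining coordinates act as a switch, which ensures that the total progress of one query over all chains is bounded.

Fix integers $q\ge1$ and $J\ge1$ and an even integer $K\ge4$ such that
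$$e^J\ge C_0(q2^K)^7\qquad\text{and}\qquad s\ge e^{8J},\tag{6}$$
where $C_0$ is a large universal constant. We relate them to $\kappa$ and $\rho$ in Step 6. Set
$$\theta_k:=4^{-k},\qquad\delta:=\frac{\theta_K}{8q},\qquad I:=Jq2^K,\qquad\omega_i:=\exp\Bigl(6J-\frac{2i}{q2^K}\Bigr),\qquad N_i:=\lceil\omega_i\rceil .$$
For $1\le i\le I$, we have $e^{4J}\le\omega_i\le N_i\le2\omega_i$.

*Step 1: The chains.* Let $x\in\mathbb R^m$ consist of blocks $x_{k,i}\in\mathbb R^{N_i}$ for $1\le k\le K$ and $1\le i\le I$. Then $m\le2KIe^{6J}$. Given sign vectors $\xi_{k,i}\in\{\pm1\}^{N_i}$, define
$$\zeta_{k,i}:=\langle\xi_{k,i},x_{k,i}\rangle/N_i\quad(1\le i\le I),\qquad\zeta_{k,i}:=\theta_k\quad(\text{all other }i\in\mathbb Z).$$
For $1\le k\le j\le K$, put $d=d_{jk}:=2^{K+k-j}$ and $h=h_{jk}:=2^{k-j}/q$. Note that
$$h\le1,\qquad\omega_{i+d}=e^{-2h}\omega_i,\qquad q^2h^2=\theta_j/\theta_k,\qquad h\theta_k\ge8\delta .$$
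Define
$$E_{jk}:=9q^2\sum_{i=1}^{I+d}\omega_i\bigl(e^h\zeta_{k,i-d}-\zeta_{k,i}-4\delta\bigr)_+^2,$$
and set $E_{jk}:=0$ for $k>j$. For $0\le j\le K$, let
$$A_j(x):=\sum_{k=1}^K\sum_{i=1}^I\Bigl\{\tfrac12\|x_{k,i}\|_2^2-\tfrac{N_i}2(|\zeta_{k,i}|-\delta)_+^2+150\,\omega_i(|\zeta_{k,i}|-\theta_k)_+^2\Bigr\}+\sum_{k=1}^KE_{jk}.$$

Write $x_{k,i}=\zeta_{k,i}\xi_{k,i}+x_{k,i}^\perp$. The first two terms in the braces equal $\frac12\|x_{k,i}^\perp\|_2^2$ plus $N_i$ times a scalar Huber function of $\zeta_{k,i}$ with slope at most $\delta$. Hence $A_j$ is convex and non-negative, and it grows quadratically.

A displacement $x'$ changes the variables $\zeta$ by amounts $\zeta'$ with $\sum\omega_i\zeta_{k,i}'^2\le\|x'\|_2^2$. Moreover,
$$\omega_i(e^h\zeta'_{k,i-d}-\zeta'_{k,i})^2\le2\omega_{i-d}\zeta_{k,i-d}'^2+2\omega_i\zeta_{k,i}'^2 .$$
So $A_j$ is smooth with constant $72q^2+301\le M_0:=400q^2$. Since $A_j\ge0$ and $A_j(0)\le5q^2m$, it follows that
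$$\|\nabla A_j\|_2^2\le2M_0A_j\qquad\text{and}\qquad A_j(x)\le M_0(m+\|x\|_2^2).\tag{7}$$

*Step 2: A comparison inequality.* Fix $k\le j$, drop the index $k$ from $\zeta$, and write $\partial_i$ for the derivative in $\zeta_i$. Define
$$U_i:=18q^2(e^h\zeta_{i-d}-\zeta_i-4\delta)_+,\qquad U(Y):=18q^2\bigl((e^h-1)Y-4\delta\bigr)_+,$$
and $\Phi_{jk}(Y):=(1-e^{-h})U(Y)$. Then $-\partial_iE_{jk}=\omega_i(U_i-e^{-h}U_{i+d})$. Thus, for every $P\subset\{1,\dots,I\}$,
$$-\sum_{i\in P}\frac{\partial_iE_{jk}}{\sqrt{\omega_i}}=\sum_{i=1}^{I+d}\sqrt{\omega_i}\,U_i\bigl(1_P(i)-1_P(i-d)\bigr).$$

Take $Y\le\theta_k$ and $P=\{i:\zeta_i<Y\}$, which is a subset of $\{1,\dots,I\}$. If $i\in P$ and $i-d\notin P$, then $U_i\ge U(Y)$. If $i\notin P$ and $i-d\in P$, then $U_i\le U(Y)$. Replacing each $U_i$ by $U(Y)$ gives the first line below, and the second follows in the same way:
$$-\sum_{i\in P}\frac{\partial_iE_{jk}}{\sqrt{\omega_i}}\ \begin{cases}\ \ge\Phi_{jk}(Y)\sum_{i\in P}\sqrt{\omega_i}&\text{if }Y\le\theta_k,\ P=\{i:\zeta_i<Y\},\\[2pt]\ \le\Phi_{jk}(Y)\sum_{i\in P}\sqrt{\omega_i}&\text{if }Y\ge\theta_k,\ P=\{i:\zeta_i>Y\}.\end{cases}\tag{8}$$
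Since $h^2\le(e^h-1)(1-e^{-h})\le1.1h^2$ and $h\theta_k\ge8\delta$, we have
$$\Phi_{jk}\ge0,\qquad\Phi_{jk}(\theta_k)\ge9\theta_j,\qquad\Phi_{jk}(\theta_k+b)\le20(\theta_j+b)\quad\text{for }b\ge0.\tag{9}$$
For $k>j$, inequality (8) holds with $\Phi_{jk}:=0$.

*Step 3: The loss.* Put $W:=1000M_0m$ and
$$\psi(b):=\max_{0\le\lambda\le1}\{\lambda b-W\lambda^2/2\}.$$
This function vanishes for $b\le0$ and equals $b-W/2$ for $b\ge W$. If $F,F'$ are convex and $M'$-smooth, then $F+\psi(F'-F)$ is a maximum of convex functions and hence convex. Its gradient is $(1-\lambda)\nabla F+\lambda\nabla F'$ with $\lambda=\psi'(F'-F)$. It is $(1+C)M'$-smooth provided that $\|\nabla F'-\nabla F\|_2^2\le CM'W$ wherever $0\le F'-F\le W$.

We first make distant queries uninformative. Define
$$G_j(x):=A_j(x)+\psi\bigl(2M_0\|x\|_2^2-W-A_j(x)\bigr),\qquad\mathcal B:=\{x:\|x\|_2^2\le2001m\}.$$
By (7), these functions have the following properties:

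- $G_j\ge A_j$, with equality when $\|x\|_2^2\le500m$.
- Outside $\mathcal B$, we have $G_j=2M_0\|x\|_2^2-3W/2$, regardless of $j$ and the signs.
- On $\mathcal B$, we have $0\le A_j\le3W$, and the squared lengths of the gradients of $A_j$, $2M_0\|x\|_2^2$, and $G_j$ are at most $CM_0W$.

Hence $G_j$ is convex and $CM_0$-smooth. Since $0\le\psi'\le1$, also $|G_j-G_{j-1}|\le3W$ everywhere.

We now add the switch. Write $\beta=(t,x)$ with $t\in\mathbb R^{s-m}$, and let $\tau$ be one minus the average of the coordinates of $t$. With $\Lambda:=10W/\theta_K$, define
$$L(t,x):=\tfrac12\|t-\mathbf 1\|_2^2+G_0(x)+\sum_{j=1}^K\psi\bigl(G_j(x)-G_{j-1}(x)+\Lambda(\theta_j-\tau)\bigr).$$
Condition (6) implies $s-m\ge100KW/\theta_K^2$, and therefore
$$\frac{\Lambda^2}{s-m}\le W\qquad\text{and}\qquad\frac{K\Lambda}{s-m}\le\theta_K.\tag{10}$$

Let $j=j(\tau)\in\{1,\dots,K\}$ be the index with $\theta_j/2<\tau\le2\theta_j$. If $\tau>1/2$, take $j=1$, and if $\tau\le\theta_K/2$, take $j=K$. The arguments of $\psi$ with index below $j$ exceed $W$, and those with index above $j$ are negative. The sum thus telescopes, and in a neighborhood of $(t,x)$,
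$$L=\tfrac12\|t-\mathbf 1\|_2^2+\sum_{l<j}\Bigl(\Lambda(\theta_l-\tau)-\frac W2\Bigr)+G_{j-1}+\psi\bigl(G_j-G_{j-1}+\Lambda(\theta_j-\tau)\bigr).\tag{11}$$
So $L$ is locally convex and hence convex. By (10) and the properties of the $G_j$, it is $M$-smooth with $M:=C_1q^2$ for a universal constant $C_1$.

*Step 4: Verifying Assumption 1.* We take
$$\beta^*:=(\mathbf 1,x^*),\qquad x^*_{k,i}:=\theta_k\xi_{k,i},\qquad a:=10,\qquad r^*:=100\theta_K,\qquad r_0:=1 .$$
By (10), at every point $\partial L/\partial t_l=t_l-1+\epsilon$ for some $\epsilon\in[0,\theta_K]$. At $\beta^*$, the gradient in $x$ is $\nabla A_K(x^*)$, whose blocks are $\xi_{k,i}\bigl(\delta-\omega_i\Phi_{Kk}(\theta_k)/N_i\bigr)$. By (9), $\|\nabla L(\beta^*)\|_\infty\le20\theta_K\le r^*/4$.

Next, $\nabla L(0)=(-\mathbf 1,0)$. For $r\ge2$, the only $r$-admissible vector is therefore zero, and its error is $1\le10r$.

Now let $r^*\le r<2$, and let $(t,x)$ be $r$-admissible. The optimality condition $1-t_l=rz_l-w_l+\epsilon$ gives
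$$\min\{3r/4,1\}\le1-t_l\le3r/2 .$$
This controls the error in $t$, and the same bounds hold for $\tau$. For $j=j(\tau)$, they imply
$$\theta_j\le3r,\qquad\text{and}\qquad r\le3\theta_j\ \text{ if }j\ge2.\tag{12}$$
By (11), $x$ minimizes $(1-\lambda)G_{j-1}+\lambda G_j-\langle v,\cdot\rangle$ for some $\lambda\in[0,1]$ and some $v$ with $\|v\|_\infty\le5r/4$.

Consider first any minimizer of $(1-\lambda)A_{j-1}+\lambda A_j-\langle v,\cdot\rangle$. One exists by quadratic growth. Its components orthogonal to the sign vectors equal those of $v$, so their sup-norm is at most $5r/2$. Fix $k$, and let $E:=(1-\lambda)E_{j-1,k}+\lambda E_{jk}$. Stationarity along $\xi_{k,i}$ gives
$$\bigl|\partial_iE+300\,\omega_i\operatorname{sign}(\zeta_i)(|\zeta_i|-\theta_k)_+\bigr|\le N_i(5r/4+\delta)<3\omega_ir .$$
Inequality (8) holds for $E$ with the corresponding mixture $\Phi$ of $\Phi_{j-1,k}$ and $\Phi_{jk}$. We apply it three times.

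- On $P=\{i:\zeta_i>\theta_k+r\}$, we have $-\partial_iE>297\omega_ir$. But $\Phi(\theta_k+r)\le20(4\theta_j+r)\le260r$ by (9) and (12). So $P$ is empty.
- On $P=\{i:\zeta_i<-\theta_k-r\}$, we have $-\partial_iE<0$. But $\Phi\ge0$. So $P$ is empty.
- Let $k<j$. On $P=\{i:\zeta_i<\theta_k\}$, we have $-\partial_iE<3\omega_ir$. But $\Phi(\theta_k)\ge9\theta_j\ge3r$ by (9) and (12). So $P$ is empty.

Hence $|\zeta_{k,i}-\theta_k|\le r$ for $k<j$, and $|\zeta_{k,i}-\theta_k|\le2\theta_k+r\le7r$ for $k\ge j$. Every such minimizer is therefore within $10r$ of $x^*$ in the sup-norm.

In particular, its squared length is below $500m$, where $G_{j-1}=A_{j-1}$ and $G_j=A_j$. Since $G_l\ge A_l$ everywhere, the two minimization problems have the same value, and $x$ also solves the second one. Thus $\|x-x^*\|_\infty\le10r$, as required.

*Step 5: What a query reveals.* Draw all signs independently and uniformly, and fix the internal randomness of the method. Suppose that it makes $T\le KJq/8$ queries. We run it against a simulated oracle, which keeps counters $n_1,\dots,n_K$ that start at zero. A block $(k,i)$ is *hidden* if $i>n_k$.

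On a query $(t,x)$ with $j=j(\tau)$, the simulated oracle raises $n_k$ by $2d_{jk}$ for every $k\le j$. It then returns the value and gradient of (11). If $x\notin\mathcal B$, it uses the sign-free formula for $G_{j-1}$ and $G_j$. If $x\in\mathcal B$, it replaces $\xi_{k,i}$ by zero for all blocks that remain hidden. Conditionally on the simulated history, the hidden signs are thus independent and uniform.

Call a query *lucky* if $x\in\mathcal B$ and $|\zeta_{k,i}|\ge\delta$ for some block that was hidden before the query. We claim that all other queries are answered correctly. This is clear for $x\notin\mathcal B$. For $x\in\mathcal B$, consider a block that remains hidden. Since $d_{j-1,k}=2d_{jk}$, its predecessor in either chain was hidden before the query. Its successor is hidden or lies beyond $I$. As $e^h+1<4$, all terms of $A_{j-1}$ and $A_j$ that involve its signs vanish near $x$, both before and after the replacement. This proves the claim.

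By Hoeffding's inequality and (6), a given hidden block makes a given query lucky with probability at most
$$2\exp\Bigl(-\frac{e^{8J}\delta^2}{4002\,m}\Bigr)\le2\exp(-e^J/J).$$
There are at most $TKI\le J^2e^J$ such pairs. For large $C_0$, the true and simulated runs therefore coincide with probability at least $3/4$.

Each query raises $\sum_kn_k$ by $2\sum_{k\le j}2^{K+k-j}<4\cdot2^K$. At the end, $\sum_kn_k<KI/2$. So the block $(k,I)$ is still hidden for some $k\le K/2$. The simulated output has error less than $\theta_k$ on all coordinates of this block with probability at most $2^{-N_I}\le1/4$.

Consequently, the true output has error at least $\theta_{K/2}=2^{-K}$ with probability at least $1/2$. By averaging, the same holds for some fixed choice of signs, with the probability taken over the method's randomness.

*Step 6: Choice of the parameters.* Let $q$ be the largest integer with $1+10C_1q^2\le\kappa$. Let $K$ be the largest even integer with $4^K\le100\rho$, and let $J:=\lfloor(\log s)/8\rfloor$. If the constant in the theorem is large enough, then $q\ge1$, $K\ge4$, and (6) holds. The problem belongs to $\mathcal P(\kappa,s,\rho)$, and
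$$KJq/8\ge C^{-1}\sqrt\kappa\,\log s\,\log\rho,\qquad\frac{2^{-K}}{f(r^*)}=\frac{2^K}{1000}\ge\frac{\sqrt\rho}{400}.$$
This concludes the proof. ∎

### D. Linear Regression

**Proof of Theorem 6.** We prove the statement without the factors $n$. Replacing $(X,\beta^*,u)$ by $(\sqrt nX,\beta^*/n,u/\sqrt n)$, where $n=2s+T$, then gives the stated form.

*Step 1: The design.* Let $N:=\lfloor s/T\rfloor\ge2T$, and fix $T$ disjoint blocks of size $N$ in $\{1,\dots,s\}$. Let $v_i\in\mathbb R^s$ be a unit vector supported on the $i$-th block with $\|v_i\|_\infty\le\sqrt{2/N}$. These vectors are chosen in Step 3. Let $B\in\mathbb R^{T\times s}$ have rows $(v_i-v_{i-1})^\top/8$, where $v_0:=0$. Since $|\langle v_i,\Delta\rangle|\le\sqrt N\|\Delta\|_\infty$ for all $\Delta\in\mathbb R^s$,
$$\|B^\top B\Delta\|_\infty\le\frac{4\sqrt2}{64}\|\Delta\|_\infty\le\frac{\|\Delta\|_\infty}{10}.\tag{13}$$

For $\beta=(\alpha,\beta',\beta'')\in\mathbb R^{3s}$, write $\sigma:=\beta'+\beta''$ and $\Delta:=\beta'-\beta''$. With $\vartheta:=r\sqrt{N/2}$ and the first coordinate vector $\mathbf e_1\in\mathbb R^T$, define
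$$X\beta:=(\alpha+2\sigma,\ \sigma,\ B\Delta),\qquad\beta^*:=(100r\mathbf 1,0,0),\qquad u:=(0,0,\vartheta\mathbf e_1/8).$$
Direct computation gives $\|X\|_{\mathrm{op}}^2\le11$, $\|X^\top u\|_\infty\le r/64$, and $\|X^\top y\|_\infty\le201r$. Note also that $|\beta'_l|+|\beta''_l|=\max\{|\sigma_l|,|\Delta_l|\}$.

*Step 2: Assumption 1.* Let $r'\ge4\|X^\top u\|_\infty$, and let $\beta$ be $r'$-admissible. With $\eta:=\alpha-100r\mathbf 1$, the optimality condition reads
$$\bigl(\eta+2\sigma,\ 2\eta+5\sigma+B^\top B\Delta,\ 2\eta+5\sigma-B^\top B\Delta\bigr)=w'-r'z,\qquad\|w'\|_\infty\le r'/2 .$$
So $\eta+2\sigma$ and $2\eta+5\sigma$ have sup-norm at most $3r'/2$. This gives $\|\eta\|_\infty\le10.5r'$ and $\|\sigma\|_\infty\le4.5r'$.

If $|\Delta_l|>|\sigma_l|$, then $\beta'_l$ and $\beta''_l$ have opposite signs. Subtracting their two equations gives $\operatorname{sign}(\Delta_l)(B^\top B\Delta)_l\le-r'/2$. Write $\Delta=\Delta'+\Delta''$, where $\Delta'_l$ is $\Delta_l$ clipped to $[-|\sigma_l|,|\sigma_l|]$. By (13),
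$$-\tfrac{r'}2\|\Delta''\|_1\ge\langle\Delta'',B^\top B\Delta\rangle\ge\langle\Delta'',B^\top B\Delta'\rangle\ge-0.45\,r'\|\Delta''\|_1 .$$
Hence $\Delta''=0$, so $|\beta'_l|+|\beta''_l|\le4.5r'$ and $\|\beta-\beta^*\|_\infty\le11r'$.

*Step 3: The objective.* Let $\pi_0:=\vartheta$ and $\pi_i:=\langle v_i,\Delta\rangle$. Then
$$\ell(\beta,r)\ge\sum_{l=1}^s\Bigl\{\tfrac12(\alpha_l+2\sigma_l-100r)^2+\tfrac12\sigma_l^2+r|\alpha_l|+r|\sigma_l|\Bigr\}+\frac1{128}\sum_{i=1}^T(\pi_i-\pi_{i-1})^2,$$
with equality if $|\Delta_l|\le|\sigma_l|$ for all $l$. The first sum is minimal at $\alpha_l=97r$ and $\sigma_l=r$. The second vanishes at $\Delta=\vartheta\sum_iv_i$, which has sup-norm at most $r$. So the minimum of $\ell(\cdot,r)$ equals that of the first sum. If $\pi_T=0$, the Cauchy–Schwarz inequality gives
$$\ell(\beta,r)-\ell(\bar\beta^r,r)\ge\frac{\vartheta^2}{128T}\ge\frac{sr^2}{512T^2}.$$

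It remains to force $\pi_T=0$. We may assume that there are exactly $T-1$ queries, and we treat the output as the $T$-th. After the $i$-th query, consider the vectors in $[-1,1]^N$ on block $i$ that are orthogonal to the $\Delta$-parts of the first $i$ queries. An extreme point of this polytope has at least $N-i\ge N/2$ coordinates equal to $\pm1$. Normalizing it gives a valid $v_i$.

With this choice, the $i$-th query has $\pi_l=0$ for all $l\ge i$. Its answer thus depends only on $v_1,\dots,v_i$. All answers are consistent with the final design, and the output has $\pi_T=0$. ∎

**Proof of Theorem 7.** Let $\Sigma:=X^\top X/n$ and $\lambda:=4/(3-\gamma)$. Fix
$$0<\phi<\frac c{1+\lambda\gamma}=\frac{(3-\gamma)c}{3+3\gamma},$$
and define
$$V(\nu):=\bigl(\|\nu_{\mathcal S^c}\|^\dagger-\gamma\|\nu_{\mathcal S}\|^\dagger\bigr)_+,\qquad\Psi(\nu):=\frac{\nu^\top\Sigma\nu}{2\phi}+\lambda V(\nu)-H(\nu).$$
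We show that $\Psi\ge0$. This suffices: for $\nu\in\mathcal C(\gamma)$ with $\|\nu\|\le1$, it reads $\nu^\top\Sigma\nu\ge\phi\|\nu\|_2^2$, and we can rescale $\nu$ and let $\phi$ increase to its bound.

Outside $\mathcal C(3)$, we have $\|\nu_{\mathcal S}\|^\dagger<\|\nu\|^\dagger/4$. There, $\lambda V(\nu)\ge\|\nu\|^\dagger\ge H(\nu)$, and so $\Psi\ge0$. On the closed cone $\mathcal C(3)$, condition (2) makes the quadratic form positive away from zero, while $H$ grows at most linearly. So $\Psi$ is coercive on this cone.

Suppose that $\Psi$ takes a negative value. Then it has a global minimizer $\nu\in\mathcal C(3)$ with $\Psi(\nu)<0$. By decomposability and (3), $\lambda V-H$ is $(1+\lambda\gamma)$-Lipschitz in $\|\cdot\|^\dagger$. Minimality therefore gives
$$\|\Sigma\nu\|\le\phi(1+\lambda\gamma)<c,$$
and (2) yields $\|\nu\|<1$.

For $t$ near one, (3) now gives $\Psi(t\nu)=t^2Z+t\lambda V(\nu)$, where $Z:=\nu^\top\Sigma\nu/(2\phi)-\|\nu\|_2^2/2$. Since $\Psi(\nu)<0$, we have $Z<-\lambda V(\nu)\le0$. The derivative at $t=1$ is then $2Z+\lambda V(\nu)<0$, which contradicts minimality. ∎
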